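\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.4cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Mcl}{M_{\mathrm{cl}}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\TV}{\operatorname{TV}}

\title[A sampling theorem for monotone control systems]{A sampling theorem for the constrained stabilization of monotone control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
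We study the sample-and-hold implementation of saturated colocated output feedback with gain $k$, for systems with a maximal monotone operator $M$ on a Hilbert space and a bounded input operator $B$. Suppose that the sampling times form a Poisson process of rate $\lambda>k\|B\|^2$. For initial states in the domain of $M$, we bound the mean-square sampling error uniformly on the infinite time horizon. We also show that all these solutions converge almost surely to the equilibrium if and only if the continuous-time loop is globally asymptotically stable. The rate depends neither on $M$ nor on the closed convex constraint set. A result for the whole class needs both the randomness and this rate. Every deterministic schedule whose intervals do not tend to zero, and every renewal schedule with positive mean rate below $k\|B\|^2$, produces an unbounded solution for some infinite-dimensional monotone system that the continuous feedback stabilizes. The theorem applies to strong solutions of the wave equation with a pointwise bounded force, where periodic sampling can be unstable for every period.
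\end{abstract}

\maketitle

\section{Introduction}
\noindent Damping injection stabilizes passive systems with little knowledge of their dynamics. A natural setting for it is the class of \emph{maximal monotone control systems}
\[
\dot x(t)\in -M(x(t))+Bu(t),\qquad y(t)=B^*x(t),
\]
which contains heat and wave equations, convex gradient flows, and mechanical systems with dry friction. For a closed convex input constraint set $F$ and an equilibrium $(x^\star,u^\star)$ with output $y^\star$, Preuster, Gernandt and Schaller \cite{PGS} analyze the feedback
\begin{equation}\label{eq:sigma}
u=\sigma(y)\coloneqq P_F\big(u^\star-k(y-y^\star)\big)
\end{equation}
with $k=1$, as an inexpensive alternative to predictive control. Their convergence theorem assumes $u^\star\in\operatorname{int}F$ and a detectability-type property. For linear plants, such results go back to \cite{Slemrod}.

A digital controller evaluates \eqref{eq:sigma} only at discrete times and holds the value in between. The resulting lag destroys passivity. With sampling period $h$, the feedback destabilizes an undamped oscillator of frequency $\omega$ whenever $\sin(\omega h)<0$. If the plant has arbitrarily high frequencies, reducing $h$ need not help.

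It is known that sample-and-hold can destroy stability in infinite dimensions \cite{RT}. Positive results for fast periodic sampling use compact feedback \cite{LRT,KM} or spectral assumptions on a linear plant \cite{W1,W2}, and the admissible period depends on the plant. Event-triggered schemes cover linear wave equations \cite{KBT,BE,BBELL}, but they monitor the system continuously to decide when to update. Random sampling has long been used against aliasing in spectral estimation \cite{SS}. In control, it has been studied for finite-dimensional plants, with sufficient rates computed from plant-dependent Lyapunov and growth constants \cite{TCL}.

This paper asks whether one clock, which knows neither $M$ nor the state, can preserve the stabilizing effect of \eqref{eq:sigma} on the entire class. We prove the following for initial states in $D(M)$.
\begin{enumerate}
\item A Poisson clock of any rate $\lambda>k\|B\|^2$ does so (Theorem~\ref{thm:main}). If $x$ is the sampled solution and $z$ is the continuous-time solution with the same initial state, then
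\[
\E\sup_{t\ge0}\|x(t)-z(t)\|^2\le\frac{\|\dot z(0)\|^2}{\lambda(\lambda-k\|B\|^2)}.
\]
No compactness, smoothness of $M$, decay rate or interior point of $F$ is required. If $F$ is a product set, each actuator may use its own clock.
\item No deterministic schedule does so, unless its intervals tend to zero (Theorem~\ref{thm:det}).
\item No renewal clock with positive mean rate below $k\|B\|^2$ does so (Theorem~\ref{thm:rate}).
\end{enumerate}
Thus the critical rate is set by the loop gain and is independent of the bandwidth of the plant. To our knowledge, the first statement is new even for the linear wave equation without constraints. The counterexamples behind the other two are infinite-dimensional and depend on the schedule. The restriction to $D(M)$ cannot be dropped in general (Remark~\ref{rem:domain}).

The proof of the first statement follows Krasovskii's idea of using $\|\dot x\|^2$ as a storage function, see \cite{KKS}. This quantity does not increase between samples. At a sample it may jump up, but the dangerous part of the jump is the time derivative of a nonnegative convex gap function. Averaging over the sampling time gives this term a favorable sign.

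Section~\ref{sec:prelim} recalls the facts we need about monotone operators. Section~\ref{sec:main} formulates the problem and proves the three theorems. Section~\ref{sec:ex} treats an oscillator, a heat equation and a wave equation.

\section{Notations and preliminaries}\label{sec:prelim}
\noindent The spaces $X$ and $U$ are real Hilbert spaces. Complex spaces are regarded as real ones. For a nonempty closed convex set $F$, we write $P_F$ for the projection onto $F$ and $F^\circ\coloneqq P_F(0)$ for its element of least norm. The map $P_F$ is firmly nonexpansive, and
\begin{equation}\label{eq:proj}
\|p-v\|^2\ge\|p-P_Fp\|^2+\|P_Fp-v\|^2\quad(v\in F),\qquad
\nabla\tfrac12\operatorname{dist}(\cdot,F)^2=I-P_F,
\end{equation}
see \cite{BC}. Lipschitz constants and total variations are denoted by $\Lip$ and $\TV$.

Monotone operators may be set-valued. We use the following facts from \cite[Ch.~II]{Brezis}. Every monotone operator has a maximal monotone extension. A monotone $M$ is maximal if and only if $I+M$ is onto. Adding an everywhere defined monotone Lipschitz map preserves maximality. For maximal monotone $M$ and $\varepsilon>0$, the Yosida approximation $M_\varepsilon=\varepsilon^{-1}(I-(I+\varepsilon M)^{-1})$ is monotone and Lipschitz. It satisfies $M_\varepsilon(x)\in M(x-\varepsilon M_\varepsilon(x))$, and $\|M_\varepsilon(x)\|\le\|M(x)^\circ\|$ on $D(M)$.

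\begin{lem}[{\cite[Thm.~3.1]{Brezis}}]\label{lem:brezis}
Let $M$ be maximal monotone, $f\in X$ and $x_0\in D(M)$. There is a unique Lipschitz function $x:[0,\infty)\to D(M)$ with $x(0)=x_0$ and $\dot x\in f-M(x)$ almost everywhere. Its right derivative exists at every $t\ge0$, equals $(f-M(x(t)))^\circ$, and has nonincreasing norm.
\end{lem}

From now on, $\dot x$ denotes the right derivative. By monotonicity, two such solutions satisfy $\|x(t)-\tilde x(t)\|\le\|x_0-\tilde x_0\|+t\|f-\tilde f\|$. This defines mild solutions for $x_0\in\overline{D(M)}$.

\section{Sampled-data stabilization of monotone control systems}\label{sec:main}
\noindent A \emph{maximal monotone control system} $(M,B)$ consists of a maximal monotone operator $M$ on $X$ and an operator $B\in L(U,X)$. Its dynamics are
\begin{equation}\label{eq:sys}
\dot x(t)\in-M(x(t))+Bu(t),\qquad y(t)=B^*x(t),\qquad x(0)=x_0.
\end{equation}
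We fix a gain $k>0$, a closed convex set $F\subset U$, and an equilibrium $(x^\star,u^\star)\in D(M)\times F$, meaning that $Bu^\star\in M(x^\star)$. Let $y^\star=B^*x^\star$ and let $\sigma$ be given by \eqref{eq:sigma}. Since $-\sigma$ is monotone and $k$-Lipschitz, the operator
\[
\Mcl(x)\coloneqq M(x)-B\sigma(B^*x)
\]
is maximal monotone. Hence $-\Mcl$ generates a nonexpansive semigroup $(S(t))_{t\ge0}$ on $\overline{D(M)}$ that fixes $x^\star$. The continuous-time loop is \emph{globally asymptotically stable} (GAS) if $S(t)\xi\to x^\star$ for every $\xi\in\overline{D(M)}$.

A \emph{schedule} is a deterministic or random sequence $0=t_0<t_1<\cdots$ tending to infinity. Its intervals are $\tau_n=t_n-t_{n-1}$. It is a \emph{renewal schedule} if the $\tau_n$ are independent copies of one random variable $\tau$, and its mean rate is then $1/\E\tau$. The \emph{sampled solution} is the solution of \eqref{eq:sys} with
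\begin{equation}\label{eq:zoh}
u(t)=\sigma(y(t_n))\in F,\qquad t_n\le t<t_{n+1}.
\end{equation}
It is obtained by applying Lemma~\ref{lem:brezis} on successive intervals. It depends continuously on the sampling times, which ensures the measurability needed below.

\medskip
\noindent\textbf{Problem formulation.} We look for schedules that work for all plants. Rescaling the input leaves $k\|B\|^2$ unchanged, so we may normalize $\|B\|$.

\begin{defn}
A schedule is \emph{universal for the gain $k$} if the following holds for every $(M,B)$ with $\|B\|\le1$, every $F$ and every equilibrium. If the continuous-time loop is GAS, then for each $x_0\in D(M)$ the sampled solution converges to $x^\star$ almost surely.
\end{defn}

\subsection{Main result: Stabilization by random sampling}
We measure how far a held input $v\in F$ is from the current feedback value by
\[
G(v,y)\coloneqq\frac1{2k}\Big(\|p-v\|^2-\operatorname{dist}(p,F)^2\Big),\qquad p=u^\star-k(y-y^\star).
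\]
This is a Fenchel--Young gap in the sense of convex analysis.

\begin{lem}\label{lem:gap}
For $v\in F$ and $y,w\in U$,
\begin{enumerate}
\item[(i)] $G(v,y)\ge\frac1{2k}\|v-\sigma(y)\|^2$;
\item[(ii)] $\nabla_yG(v,y)=v-\sigma(y)$ and $G(\sigma(w),y)\le\frac k2\|y-w\|^2$;
\item[(iii)] $\langle v-\sigma(w),y-w\rangle\le G(v,y)$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (i) and the gradient formula follow from \eqref{eq:proj}. The function $G(\sigma(w),\cdot)$ and its $k$-Lipschitz gradient vanish at $w$, which gives the rest of (ii). The gradient of $G(v,\cdot)$ is monotone, so this function is convex. Thus $G(v,y)\ge G(v,w)+\langle v-\sigma(w),y-w\rangle$, and (iii) follows from $G(v,w)\ge0$.
\end{proof}

The next lemma shows that a solution with integrable gap is an almost-orbit of $S$, in the terminology of \cite{MK}.

\begin{lem}\label{lem:compare}
Let $x$ be a locally Lipschitz solution of \eqref{eq:sys} with a piecewise constant input taking values in $F$. For $\xi\in D(M)$ and $0\le s\le t$,
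\[
\|x(t)-S(t-s)\xi\|^2\le\|x(s)-\xi\|^2+2\int_s^tG(u(r),y(r))\dd r .
\]
\end{lem}
\begin{proof}
Put $z(t)=S(t-s)\xi$ and $w=B^*z$. Monotonicity of $M$ and Lemma~\ref{lem:gap}(iii) give, almost everywhere,
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|x-z\|^2\le\langle u-\sigma(w),y-w\rangle\le G(u,y).\qedhere
\]
\end{proof}

\begin{defn}
Let $\lambda>0$. A renewal schedule is \emph{$\lambda$-regular} if $\tau$ has a density $f$ such that $e^{\lambda t}f(t)$ is nonincreasing on $(0,\infty)$.
\end{defn}

The main example is the Poisson process of rate $\lambda$, for which $f(t)=\lambda e^{-\lambda t}$. Conditioning this law on $\tau\le H$ gives a $\lambda$-regular schedule with bounded intervals. Arbitrarily short intervals occur in every $\lambda$-regular schedule.

\begin{lem}\label{lem:parts}
Let $\tau$ be an interval of a $\lambda$-regular schedule. Let $g:[0,R]\to[0,\infty)$ be Lipschitz with $g(0)=0$. Then
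\[
\E\big[\one_{\tau\le R}\,g'(\tau)\big]\ \ge\ \lambda\,\E\big[\one_{\tau\le R}\,g(\tau)\big]\ \ge\ \lambda^2\,\E\int_0^{\min(\tau,R)}g(t)\dd t .
\]
\end{lem}
\begin{proof}
For $c>0$, the set $I_c=\{t\in(0,R]:e^{\lambda t}f(t)>c\}$ is empty or an interval with left endpoint $0$. By Fubini's theorem,
\[
\int_0^Rf\,(g'-\lambda g)\dd t=\int_0^\infty\!\!\int_{I_c}\big(e^{-\lambda t}g(t)\big)'\dd t\dd c\ge0 .
\]
The second inequality follows from $\Prob(\tau>t)\le\int_t^\infty f(t)e^{-\lambda(r-t)}\dd r=f(t)/\lambda$.
\end{proof}

We state the main result for $m\ge1$ input channels with separate clocks. Let $U=U_1\times\dots\times U_m$, $F=F_1\times\dots\times F_m$ and $Bu=\sum_iB_iu_i$. Then $\sigma$ acts componentwise and $G(v,y)=\sum_iG_i(v_i,y_i)$. Channel $i$ uses its own schedule $(t^i_n)_n$ and applies $u_i(t)=\sigma_i(y_i(t^i_n))$ on $[t^i_n,t^i_{n+1})$. The case $m=1$ is \eqref{eq:zoh}, with arbitrary closed convex $F$.

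\begin{thm}\label{thm:main}
Let the $m$ schedules be independent and $\lambda$-regular, where
\[
\lambda>\lambda_c\coloneqq k\max_i\|B_i\|^2 .
\]
Then, for every $x_0\in D(M)$, the sampled solution satisfies
\begin{equation}\label{eq:estimate}
\E\sup_{t\ge0}\|x(t)-S(t)x_0\|^2\le2\,\E\int_0^\infty G(u,y)\dd t\le\frac{\|\Mcl(x_0)^\circ\|^2}{\lambda(\lambda-\lambda_c)} .
\end{equation}
Moreover, the following are equivalent:
\begin{enumerate}
\item[(a)] The continuous-time loop is GAS.
\item[(b)] For every $x_0\in D(M)$, almost surely $\|x(t)-x^\star\|\to0$ as $t\to\infty$.
\end{enumerate}
In that case the convergence also holds in mean square.
\end{thm}

\begin{proof}
Almost surely, no two channels are updated at the same positive time. Fix $T>0$ and put $v_0=\|\dot x(0)\|=\|\Mcl(x_0)^\circ\|$.

\emph{Step 1: Jumps of the velocity.} Let $t=t^i_n$ with $n\ge1$, and set
\[
e=u_i(t)-u_i(t^-),\qquad w=\big(Bu(t^-)-M(x(t))\big)^\circ .
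\]
Here $w$ is the right derivative that the solution would have without the update. By Lemma~\ref{lem:brezis}, $\|w\|\le\|\dot x(t')\|$, where $t'<t$ is the preceding sampling time of any channel. Since $w+B_ie\in Bu(t)-M(x(t))$, we have $\|\dot x(t)\|\le\|w+B_ie\|$. Lemma~\ref{lem:gap}(i) therefore gives
\[
\|\dot x(t)\|^2\le\|w\|^2+J^i_n,\qquad
J^i_n\coloneqq2\langle B_i^*w,e\rangle+2\lambda_c\,G_i\big(u_i(t^-),y_i(t)\big).
\]
Summing over all updates up to time $T$, we obtain
\begin{equation}\label{eq:sum}
\|\dot x(T)\|^2\le v_0^2+\sum_{i=1}^m\sum_{n\ge1}\one_{t^i_n\le T}\,J^i_n .
\end{equation}
We also have $\|B_ie\|\le\lambda_c\int_{t^i_{n-1}}^{t^i_n}\|\dot x\|$, so that $\|\dot x(t)\|\le v_0+m\lambda_c\int_0^t\|\dot x\|$ for all $t$. Gronwall's lemma gives the deterministic bound $\|\dot x(t)\|\le v_0e^{m\lambda_ct}$. Together with Lemma~\ref{lem:gap}(ii), it shows that $|J^i_n|\le C\tau^i_n$ whenever $t^i_n\le T$, with a deterministic constant $C$. We may therefore take expectations in \eqref{eq:sum} term by term.

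\emph{Step 2: The expected jump.} Fix $i$ and $n\ge1$. Condition on $\tau^i_1,\dots,\tau^i_{n-1}$ and on the entire schedules of the other channels. Put $s=t^i_{n-1}$. If $s\ge T$ there is nothing to estimate, so let $s<T$. Let $\tilde x$ be the solution in which channel $i$ is never updated after time $s$, while the other channels keep operating. It is determined by the conditioning variables and agrees with $x$ on $[0,s+\tau^i_n]$. Set
\[
g(r)=G_i\big(u_i(s),B_i^*\tilde x(s+r)\big).
\]
This function is nonnegative and locally Lipschitz, and $g(0)=0$. By Lemma~\ref{lem:gap}(ii), its right derivative at $r=\tau^i_n$ is $-\langle e,B_i^*w\rangle$. Hence
\[
J^i_n=-2g'(\tau^i_n)+2\lambda_c\,g(\tau^i_n).
\]
The interval $\tau^i_n$ is independent of the conditioning variables. Applying Lemma~\ref{lem:parts} with $R=T-s$ and then removing the conditioning gives
\[
\E\big[\one_{t^i_n\le T}J^i_n\big]\le-2\lambda(\lambda-\lambda_c)\,\E\int_{[t^i_{n-1},t^i_n)\cap[0,T]}G_i(u_i,y_i)\dd t .
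\]
We sum over $i$ and $n$ and obtain
\[
\E\|\dot x(T)\|^2+2\lambda(\lambda-\lambda_c)\,\E\int_0^TG(u,y)\dd t\le v_0^2 .
\]
Letting $T\to\infty$ proves the second inequality in \eqref{eq:estimate}. The first is Lemma~\ref{lem:compare} with $s=0$ and $\xi=x_0$.

\emph{Step 3: (a) implies (b).} Almost surely $\int_0^\infty G(u,y)\dd t<\infty$. For every $s\ge0$, Lemma~\ref{lem:compare} with $\xi=x(s)$ and (a) yield
\[
\limsup_{t\to\infty}\|x(t)-x^\star\|^2\le2\int_s^\infty G(u,y)\dd t .
\]
The right-hand side tends to zero as $s\to\infty$. Mean-square convergence follows by dominated convergence, since $\|x(t)-x^\star\|^2\le2\|x_0-x^\star\|^2+4\int_0^\infty G(u,y)\dd r$.

\emph{Step 4: (b) implies (a).} After a translation, $x^\star=0$. Let $\xi\in D(M)$ and $c=\lim_{t\to\infty}\|S(t)\xi\|$. The function $p(t)=\Mcl(S(t)\xi)^\circ$ satisfies $\|p(t)\|\le\|p(0)\|$. The product $\langle p(t),S(t)\xi\rangle=-\frac12\frac{\mathrm d}{\mathrm dt}\|S(t)\xi\|^2$ is nonnegative and integrable. So there are times $s_j\to\infty$ such that $\xi_j=S(s_j)\xi$ and $p_j=p(s_j)$ satisfy $\langle p_j,\xi_j\rangle\to0$.

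Fix $\theta\in(0,1)$. By maximality, there are $z_j\in D(M)$ and $q_j\in\Mcl(z_j)$ with $z_j+q_j=\theta(\xi_j+p_j)$. Consider the identity
\[
\langle q_j-\theta p_j,z_j-\theta\xi_j\rangle
=\theta\langle q_j-p_j,z_j-\xi_j\rangle+(1-\theta)\langle q_j,z_j\rangle-\theta(1-\theta)\langle p_j,\xi_j\rangle .
\]
The first two terms on the right are nonnegative. The left side equals $-\|z_j-\theta\xi_j\|^2=-\|q_j-\theta p_j\|^2$, so both of these norms tend to zero.

By (b), the sampled solution starting at $z_j$ tends to zero almost surely. We compare it with $S(t)\xi_j$ in Lemma~\ref{lem:compare}, let $t\to\infty$, and use \eqref{eq:estimate}. This gives
\[
c^2\le\|z_j-\xi_j\|^2+\frac{\|q_j\|^2}{\lambda(\lambda-\lambda_c)},
\qquad\text{hence}\qquad
c^2\le(1-\theta)^2c^2+\frac{\theta^2\|p(0)\|^2}{\lambda(\lambda-\lambda_c)} .
\]
Subtracting $c^2$, dividing by $\theta$ and letting $\theta\to0$ shows that $c=0$. Since $S(t)$ is nonexpansive, the convergence extends to $\overline{D(M)}$.
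\end{proof}

If each sample of a Poisson clock of rate $\lambda$ is delivered independently with probability $q$, the delivered samples form a Poisson process of rate $q\lambda$. The theorem thus tolerates such losses as long as $q\lambda>\lambda_c$. In the rest of this section, $m=1$.

\begin{rem}\label{rem:domain}
In (b), $D(M)$ cannot be replaced by its closure, whatever the Poisson rate. On $\C^2$, consider
\[
\dot a=\mathrm i\omega a+u,\qquad\dot z=u,\qquad y=a+z,\qquad\sigma(y)=-ky,
\]
with $\omega>0$ and initial state $(\alpha,0)$, $\alpha>0$. The system is lossless and observable, so the continuous-time loop is GAS. For fixed sampling times, $a(t_n)=\alpha e^{\mathrm i\omega t_n}+O(1/\omega)$ as $\omega\to\infty$. By the Riemann--Lebesgue lemma, the finite-dimensional distributions of $(z(t_n))_n$ converge to those of the chain
\[
z_{n+1}=z_n-k\tau_{n+1}(z_n+\alpha\zeta_n).
\]
Here $\zeta_0=1$, and $\zeta_1,\zeta_2,\dots$ are uniform on the unit circle and independent of each other and of the intervals. Given $z_n$, we have $|z_n+\alpha\zeta_n|\ge\alpha$ with probability at least $\frac12$. Since $\tau$ is unbounded, the chain is almost surely unbounded.

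For $\alpha_j=2^{-j}$ we can therefore choose $\omega_j$ such that $\sup_t|z(t)|>j$ with probability at least $1-2^{-j}$. The direct sum of these systems has a GAS continuous-time loop, by dominated convergence. Its mild sampled solution starting at $((\alpha_j,0))_j$ is almost surely unbounded.
\end{rem}

\subsection{Failure of deterministic schedules}
One might hope to replace the random clock by a sufficiently irregular deterministic one. This is impossible at any finite sampling rate.

\begin{thm}\label{thm:det}
Let $k>0$ and let $(t_n)$ be a deterministic schedule whose intervals do not tend to zero. Then there is an infinite-dimensional maximal monotone control system with single-valued $M$, $\|B\|=1$, $F=U$ and equilibrium $(0,0)$ such that the continuous-time loop is GAS, but the sampled solution is unbounded for some $x_0\in D(M)$.
\end{thm}

We first construct pulses that gain energy from the sampler, and then a monotone plant that passes them through a chain of actuators. One link of the chain is the scalar system
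\begin{equation}\label{eq:link}
\dot y=-\tfrac12y+u+b,\qquad u=-ky(t_n)\ \text{ on }[t_n,t_{n+1}),\qquad y(0)=0,\qquad a=y-b .
\end{equation}
Here $b\in C_c^\infty(0,\infty)$ is the incoming signal and $a$ is the outgoing one. All signals are extended by zero to negative times, and they depend linearly on $b$. We have
\begin{equation}\label{eq:scatter}
b^2-a^2=2y(\dot y-u).
\end{equation}
The same identity holds for the differences $\Delta_hg=g(\cdot+h)-g$ of the signals.

Fix $\eta_0>0$ with $(k+\frac12)\eta_0\le\frac14$, and a nonnegative $\chi\in C_c^\infty(-\eta_0,0)$ with $\int\chi=1$. For $t_n>1$, the response to $b=\chi(\cdot-t_n)$ satisfies $\sup|y|\le1+\frac14\sup|y|$ on $[0,t_n]$. Hence $|y|\le\frac43$ there, and $|y(t_n)-1|\le\frac13$. Let $\chi_n$ be the multiple of $\chi(\cdot-t_n)$ whose response has $y(t_n)=1$. This response satisfies $|y|\le2$ on $[0,t_n]$, and the $\chi_n$ are bounded in $C^2$.

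If $b$ is supported in $(0,t_n]$ and has response $y$, then the response to $b-y(t_n)\chi_n$ vanishes on $[t_n,\infty)$. We call this modification of $b$ a \emph{reset at $t_n$}.

\begin{lem}\label{lem:pulse}
Suppose that all intervals are at most $H$, and let $\delta>0$ and $d=2H+2$. There is a constant $C$ with the following property. Whenever $t_n>d$ and $\tau_{n+1}\ge\delta$, there is $b$ with $\|b\|_{C^2}\le C$ such that $b,y,u,a$ are supported in $[t_n-d,t_n+d]$ and
\begin{equation}\label{eq:gain}
\|\Delta_ha\|_{L^2}^2\ge\|\Delta_hb\|_{L^2}^2+2\min(h^2,1)\qquad\text{for all }h>0 .
\end{equation}
\end{lem}
\begin{proof}
Take $\eta_0\le\delta/64$. Measure time from $t_n$, so that the interval in question is $[0,\tau]$. Constants depend only on $k,\delta,H$ and the fixed function $\chi$. Put
\[
Q_h(u,y)=\int_\R\Delta_hu\,\Delta_hy\dd t=\int_\R y(t)\big[2u(t)-u(t+h)-u(t-h)\big]\dd t .
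\]
For compactly supported signals, \eqref{eq:scatter} gives $\|\Delta_ha\|_{L^2}^2-\|\Delta_hb\|_{L^2}^2=2Q_h(u,y)$. For any $u,y$ supported in $[-d,d]$,
\begin{equation}\label{eq:Qbound}
|Q_h(u,y)|\le\|\Delta_hu\|_{L^1}\|\Delta_hy\|_{L^\infty}\le C\TV(u)\Lip(y)\min(h^2,1).
\end{equation}

Let $b_0$ be $-\chi_n/k$, reset at $\tau$. Its response $(y_0,u_0)$ is supported in $[-\eta_0,\tau]$ and satisfies $\Lip(y_0)+\TV(u_0)\le C$. Moreover, $u_0=\one_{[0,\tau)}+\tilde u$, where $\tilde u$ is supported in $[-\eta_0,0]$ and $|\tilde u|\le2$.

Next we construct a pulse that the sampler hardly sees. For $0<\eta\le\min(1,\delta/2)$, let $\psi(t)=(\tau-t)\vartheta(t-\tau)$. The cutoff $\vartheta\in C_c^\infty(-\delta/2,\eta)$ takes values in $[0,1]$ and equals $1$ on $[-\delta/4,0]$. We choose it with $|\vartheta'|\le C$ on the negative axis and $|\vartheta'|\le C/\eta$ on the positive axis. Then $\Lip(\psi)\le C$ and $|\psi|\le\delta/2$. Also, $\psi$ vanishes at all sampling times up to $\tau$, and $|\psi|\le\eta$ after $\tau$.

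Let $b_1$ be $\dot\psi+\psi/2$, reset at the first sampling time $t'\ge\tau+2$. Note that $t'\le d$. Write the response as $y_1=\psi+r$, with control $u_1$. Both $r$ and $u_1$ vanish before $\tau$. Without the reset, $\dot r=-r/2+u_1$, where $u_1$ is a sampled value of $-k(\psi+r)$. Gronwall's lemma gives $|r|+|\dot r|\le C\eta$ on $[\tau,t']$. The coefficient of the reset is thus $O(\eta)$, and after the reset
\[
\Lip(r)\le C\eta,\qquad \TV(u_1)\le k\int_\tau^{t'}|\dot\psi+\dot r|\dd t\le C\eta .
\]

The function $\psi$ is nonnegative on $[0,\tau)$ and nonpositive elsewhere. For $u=\one_{[0,\tau)}$, the bracket in the definition of $Q_h$ has the same sign pattern, and it is at least $1$ on $[\tau-h,\tau)\cap[0,\tau)$. Therefore
\[
Q_h(\one_{[0,\tau)},\psi)\ge\tfrac12\min(h,\delta/4)^2 .
\]
The term $Q_h(\tilde u,\psi)$ vanishes for $h\le\delta/2$. For all $h$, its modulus is at most $\eta_0\delta\le\frac14(\delta/4)^2$. Hence $Q_h(u_0,\psi)\ge c\min(h^2,1)$, with $c>0$ independent of $\eta$.

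Finally, take $b=b_0+Ab_1$ with $A>0$. By \eqref{eq:Qbound},
\begin{align*}
Q_h(u,y)&=AQ_h(u_0,\psi)+Q_h(u_0,y_0+Ar)+AQ_h(u_1,y_0+Ay_1)\\
&\ge\big(cA-C(1+A\eta+A^2\eta)\big)\min(h^2,1).
\end{align*}
Choose $\eta=A^{-2}$ and $A$ so large that the factor in front is at least $1$. This choice does not depend on $n$, which also gives the uniform $C^2$ bound.
\end{proof}

The plant is obtained by prescribing a trajectory and extending it to a maximal monotone operator. This device is familiar from the worst-case analysis of splitting methods \cite{RTBG}.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
\emph{Step 1: A sequence of growing pulses.} Assume first that the intervals are bounded. Infinitely many of them exceed some $\delta>0$, and Lemma~\ref{lem:pulse} applies to all but finitely many of these. By the Arzel\`a--Ascoli theorem, a subsequence of the translated pulses $b(t_n+\cdot)$ converges in $H^1(\R)$. Since $\|\Delta_hg\|_{L^2}\le2\min(h,1)\|g\|_{H^1}$, any two sufficiently late pulses $b,\hat b$ of this subsequence satisfy
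\[
\|\Delta_h\hat b\|_{L^2}^2\le\|\Delta_hb\|_{L^2}^2+\min(h^2,1),\qquad
\|\Delta_h\hat b\|_{L^2}^2\le C\min(h^2,1).
\]
By \eqref{eq:gain}, the outgoing signal $a$ of $b$ satisfies $\|\Delta_ha\|_{L^2}^2\ge\theta^4\|\Delta_h\hat b\|_{L^2}^2$, where $\theta=(1+1/C)^{1/4}>1$.

Choose $\ell$ so large that $I=[4d,4d+\ell]$ and $I'=[0,8d+\ell]$ satisfy $|I'|\le\theta^2|I|$. Select such late pulses at sampling times $s_1<s_2<\cdots$ with $L_j\coloneqq s_{j+1}-s_j>4d+\ell$, and multiply the $j$-th pulse by $\theta^{j-1}$. This gives solutions $(b_j,y_j,u_j,a_j)$ of \eqref{eq:link}, supported in $[s_j-d,s_j+d]$, with
\begin{equation}\label{eq:chain}
\frac{\|\Delta_hb_{j+1}\|_{L^2}^2}{|I|}\le\frac{\|\Delta_ha_j\|_{L^2}^2}{|I'|}\qquad\text{for all }h>0 .
\end{equation}
Taking $h>2d$ shows that \eqref{eq:chain} also holds without $\Delta_h$. In the same way, \eqref{eq:gain} gives $\|a_j\|_{L^2}\ge\theta^{j-1}$.

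\emph{Step 2: A monotone trajectory.} For a signal $g$ and a weight $\alpha:\R\to[0,1]$ of bounded variation, define $Z[g,\alpha](t)=\sqrt\alpha\,g(t-\cdot)$. For the signals and weights used below, this is a $C^1$ curve in $L^2(\R)$, and integration by parts gives
\begin{equation}\label{eq:line}
\tfrac{\mathrm d}{\mathrm dt}\|Z[g,\alpha](t)\|^2=\int_\R g(t-\xi)^2\dd\alpha(\xi).
\end{equation}
Fix $N\ge1$. Set $\beta_1=\one_{(-\infty,0]}$ and $\alpha_N=\one_{[0,\infty)}$. For $1\le j<N$, let $\alpha_j$ and $\beta_{j+1}$ be the compactly supported weights with
\[
\mathrm d\alpha_j=\delta_0-|I'|^{-1}\one_{I'}\dd\xi,\qquad
\mathrm d\beta_{j+1}=|I|^{-1}\one_{I-L_j}\dd\xi-\delta_0 ,
\]
where $\delta_0$ is the Dirac measure. Let $X=(\R\times L^2(\R)\times L^2(\R))^N$ and $U=\R^N$, and let $B$ be the inclusion of the scalar components. Define
\[
x(t)=\big(y_j(t),Z[a_j,\alpha_j](t),Z[b_j,\beta_j](t)\big)_{j=1}^N,\qquad q(t)=Bu(t)-\dot x(t),
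\]
with $u=(u_j)_{j=1}^N$. The function $q$ is continuous. We claim that
\[
\Gamma=\{(x(t),q(t)):t\ge0\}\cup\{(0,0)\}
\]
is a monotone set.

Apply \eqref{eq:scatter} and \eqref{eq:line} to the differenced signals. The Dirac terms cancel the contributions of the scalar components. What remains is
\[
2\langle\Delta_hq(t),\Delta_hx(t)\rangle=\sum_{j<N}\Big[\frac1{|I'|}\int_{t-I'}|\Delta_ha_j(r)|^2\dd r-\frac1{|I|}\int_{t-I}|\Delta_hb_{j+1}(r+L_j)|^2\dd r\Big].
\]
Both integrands of the $j$-th term are supported in $K\cup(K-h)$, where $K=[s_j-d,s_j+d]$. Each connected component of this set has length at most $4d$. So a component that meets $t-I$ is contained in $t-I'$. If there is one component, the integrals over it are the squared norms in \eqref{eq:chain}. If there are two, the integrals over each are half of these squared norms. In both cases the $j$-th term is nonnegative. The same argument without $\Delta_h$ gives $\langle q(t),x(t)\rangle\ge0$. This proves the claim.

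At $t=0$, only the component $Z[b_1,\beta_1]$ and its derivative are nonzero. Thus
\[
\|x(0)\|^2+\|q(0)\|^2=\|b_1\|_{H^1}^2,\qquad\|x(T)\|\ge\|a_N\|_{L^2(0,T)} .
\]
The first quantity does not depend on $N$, and the second is arbitrarily large for suitable $N$ and $T$.

If the intervals are unbounded, use the same construction with $N=1$, $b_1=\chi_n$ and $T=t_{n+1}$. The sum over $j$ is then empty. On $[t_n,t_{n+1}]$ we have $a_1=y_1$, $\dot y_1=-y_1/2-k$ and $y_1(t_n)=1$. Hence $\|a_1\|_{L^2(0,T)}\to\infty$ as $\tau_{n+1}\to\infty$, while $\|b_1\|_{H^1}$ stays bounded.

\emph{Step 3: A stable plant.} Extend $\Gamma$ to a maximal monotone operator $W$, and put $M=W_\varepsilon+\varepsilon\,\mathrm{Id}$. This operator is Lipschitz and strongly monotone. It satisfies $M(0)=0$ and $\|M(x(0))\|\le\|q(0)\|+\varepsilon\|x(0)\|$. For every $z\in X$, monotonicity of $W$ gives
\[
\langle M(z)-q,z-x\rangle\ge\varepsilon\langle W_\varepsilon(z)-q,W_\varepsilon(z)\rangle+\varepsilon\langle z,z-x\rangle\ge-\tfrac\varepsilon4\big(\|q\|^2+\|x\|^2\big).
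\]
Let $z$ now be the sampled solution of $(M,B)$ with $z(0)=x(0)$. Then
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|z-x\|^2\le\tfrac\varepsilon4\big(\|q\|^2+\|x\|^2\big)+k\sup_{s\le t}\|z(s)-x(s)\|^2 .
\]
By Gronwall's lemma, $z\to x$ uniformly on $[0,T]$ as $\varepsilon\to0$. So the amplification found in Step 2 persists for small $\varepsilon$.

Replacing $M$ by $cM(\cdot/c)$ with $c>0$ multiplies sampled solutions by $c$. For each $j\ge1$, we thus obtain a Lipschitz, strongly monotone system $(M_j,B_j)$ with $M_j(0)=0$ and $\|B_j\|=1$, and a sampled solution $x_j$ with
\[
\|x_j(0)\|+\|M_j(x_j(0))\|\le2^{-j},\qquad\sup_t\|x_j(t)\|\ge j .
\]
Let $(M,B)$ be the Hilbert direct sum, with $D(M)=\{(\xi_j):\sum_j\|M_j(\xi_j)\|^2<\infty\}$. It is maximal monotone, because the resolvents of the $M_j$ are nonexpansive and fix zero. In the continuous-time loop, the norm of every component decreases to zero, so the loop is GAS by dominated convergence. The sampled solution starting at $(x_j(0))_j\in D(M)$ is unbounded.
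\end{proof}

The order of the quantifiers matters. For a given plant and initial state, almost every realization of a sufficiently fast Poisson clock succeeds. Yet almost every realization fails for some plant.

\subsection{Optimality of the sampling rate}
We now show that no other interval distribution with finite mean improves on the threshold of the Poisson clock.

\begin{thm}\label{thm:rate}
Let $k>0$, and consider a renewal schedule with $1/k<\E\tau<\infty$. Then there is an infinite-dimensional linear maximal monotone control system with $F=U=\R^2$, $\|B\|=1$ and equilibrium $(0,0)$ such that the continuous-time loop is GAS, but for some deterministic $x_0\in D(M)$ the sampled solution is almost surely unbounded.
\end{thm}

The proof uses the rare large values of products of random multipliers, the mechanism behind Kesten's tail theorem \cite{Kesten}. We give a direct argument.

\begin{proof}
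\emph{Step 1: A badly damped frequency.} For the complex equation $\dot y=-sy+u$ with the held input $u=-ky(t_n)$, one interval of length $\tau$ multiplies $y$ by
\[
\mu_s(\tau)=e^{-s\tau}-k\,\frac{1-e^{-s\tau}}{s}.
\]
For $\omega>0$,
\[
|\mu_{\mathrm i\omega}(\tau)|^2=1-2k\,\frac{\sin\omega\tau}{\omega}+2k^2\,\frac{1-\cos\omega\tau}{\omega^2}.
\]
We have $\int_0^\infty e^{-\varepsilon\omega}\omega^{-1}\sin\omega\tau\dd\omega=\arctan(\tau/\varepsilon)$ and $\int_0^\infty\omega^{-2}(1-\cos\omega\tau)\dd\omega=\pi\tau/2$. Since $\E\tau<\infty$, Fubini's theorem and monotone convergence give
\[
\lim_{\varepsilon\downarrow0}\int_0^\infty e^{-\varepsilon\omega}\big(\E|\mu_{\mathrm i\omega}(\tau)|^2-1\big)\dd\omega=\pi k\,(k\,\E\tau-1)>0 .
\]
Hence $\E|\mu_{\mathrm i\omega}(\tau)|^2>1$ for some $\omega>0$. For $s=\gamma+\mathrm i\omega$ with $\gamma\ge0$, we have $|\mu_s|\le K\coloneqq1+2k/\omega$. By dominated convergence, we can fix $\gamma>0$ and $p\in(0,2)$ with
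\[
\rho\coloneqq\E|\mu_s(\tau)|^p>1 .
\]

\emph{Step 2: The plant.} Let $U=\C$, $X=\C\times L^2(0,\infty;\C)$, $Bu=(u,0)$ and
\[
M(y,w)=\big(sy-\sqrt{2\gamma}\,w(0),\,-w'\big),\qquad D(M)=\C\times H^1(0,\infty;\C).
\]
Then $\langle M(y,w),(y,w)\rangle=\frac12|\sqrt{2\gamma}\,y-w(0)|^2\ge0$, and $I+M$ is onto. The dynamics are
\[
w(t)=w_0(t+\cdot),\qquad\dot y(t)=-sy(t)+\sqrt{2\gamma}\,w_0(t)+u(t).
\]
Under the continuous feedback $u=-ky$, both components tend to zero because $w_0\in L^2$.

\emph{Step 3: Large responses.} Choose $h,H>0$ with $q\coloneqq\Prob(2h\le\tau\le H)>0$. Choose $\varphi\in C_c^\infty(0,h)$ with $\int e^{sr}\varphi(r)\dd r\ne0$. For $j\ge1$, put $\varphi_j=\varphi(\cdot-(j-1)h)$, and let $Y_j$ be the output of the sampled solution starting at $(0,\varphi_j)$. Fix $\beta\in(\frac12,\frac1p)$. We claim that
\begin{equation}\label{eq:large}
\sup_{j\ge1,\ t\ge0}j^{-\beta}|Y_j(t)|=\infty\qquad\text{almost surely.}
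\end{equation}

If $\tau_n\in[2h,H]$, then $[t_{n-1},t_n]$ contains an interval $[(j-1)h,jh]$ with $j\le t_n/h$. The control belonging to this $Y_j$ vanishes before $t_n$. So, with a deterministic $c>0$,
\begin{equation}\label{eq:product}
|Y_j(t_{n+\ell})|\ge c\prod_{i=1}^\ell|\mu_s(\tau_{n+i})|\qquad(\ell\ge0).
\end{equation}
The product $\Pi_\ell=\prod_{i=1}^\ell|\mu_s(\tau_i)|$ satisfies
\[
\rho^\ell=\E\Pi_\ell^p\le1+p\int_1^{K^\ell}R^p\,\Prob(\Pi_\ell\ge R)\,\frac{\mathrm dR}{R}.
\]
For all large $\ell$, there is therefore $R_\ell\ge1$ with $R_\ell^p\,\Prob(\Pi_\ell\ge R_\ell)\ge\rho^{\ell/2}$. In particular, $R_\ell$ grows at least exponentially.

Divide the first $(\ell+1)\lceil R_\ell^p\rceil$ intervals into consecutive blocks of $\ell+1$. Call a block good if its first interval lies in $[2h,H]$ and the product of $|\mu_s|$ over the other $\ell$ intervals is at least $R_\ell$. By independence, the probability that no block is good is at most $\exp(-q\rho^{\ell/2})$. By the Borel--Cantelli lemma, almost surely a good block exists for every large $\ell$. By the law of large numbers, $\sup_nt_n/n<\infty$ almost surely. Hence the index $j$ associated with a good block is $O(\ell R_\ell^p)$. By \eqref{eq:product}, the supremum in \eqref{eq:large} is at least $c'\ell^{-\beta}R_\ell^{1-p\beta}$ for all large $\ell$, with a random $c'>0$. Since $p\beta<1$, the claim follows.

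\emph{Step 4: The initial state.} Let $\zeta_1,\zeta_2,\dots$ be uniform on $[-1,1]$, independent of each other and of the schedule. Since $\beta>\frac12$, the state $x_0=(0,\sum_j\zeta_jj^{-\beta}\varphi_j)$ lies in $D(M)$. The corresponding output is the locally finite sum $y=\sum_j\zeta_jj^{-\beta}Y_j$.

Fix a realization of the schedule that satisfies \eqref{eq:large}. Whenever $Y_j(t)\neq0$, conditioning on all coefficients except $\zeta_j$ gives
\[
\Prob_\zeta\Big(\sup_r|y(r)|\le R\Big)\le\frac{R}{j^{-\beta}|Y_j(t)|}.
\]
So this probability is zero for every $R$. By Fubini's theorem, almost every fixed sequence $(\zeta_j)$ gives a sampled solution that is almost surely unbounded.
\end{proof}

The three theorems combine as follows.

\begin{cor}
Among the renewal schedules with $\E\tau<\infty$ that are universal for the gain $k$, the infimum of the mean rates is exactly $k$. Every Poisson schedule of rate $\lambda>k$ is universal. A deterministic schedule can be universal only if its intervals tend to zero.
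\end{cor}

We do not decide whether the infimum is attained, and we do not treat renewal schedules with $\E\tau=\infty$.

\section{Examples}\label{sec:ex}
\noindent To apply Theorem~\ref{thm:main}, it suffices to check stability in continuous time. Pointwise bounds on a spatial domain define a set with empty interior in $L^2$, so the interior condition of \cite{PGS} is not available for them. We use instead the classical invariance argument of \cite{DS,Slemrod}.

\begin{lem}\label{lem:lasalle}
Let $M$ be linear and single-valued with compact resolvent. Let $U=\R$ or $U=L^2(\Omega_c)$, and let $F=\{u:u_-\le u\le u_+\text{ a.e.}\}$, where $u_-<u^\star<u_+$ almost everywhere. Suppose that zero is the only solution of $\dot z=-Mz$ on $[0,\infty)$ with constant norm and $B^*z\equiv0$. Then the continuous-time loop is GAS.
\end{lem}
\begin{proof}
Let $x_0\in D(M)$ and $x(t)=S(t)x_0$. The functions $x$, $u$ and $\dot x$ are bounded, hence so is $Mx$. The orbit is therefore precompact, and its $\omega$-limit set is an invariant subset of $D(M)$ on which $\|x-x^\star\|$ is constant. Firm nonexpansiveness of $P_F$ gives
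\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|x-x^\star\|^2\le-\tfrac1k\|u-u^\star\|^2
\]
along every solution starting in $D(M)$. Thus $u=u^\star$ on the $\omega$-limit set. The projection acts pointwise and the bounds on $u^\star$ are strict, so $y=y^\star$ there. The hypothesis applied to $z=x-x^\star$ shows that the $\omega$-limit set is $\{x^\star\}$. The convergence extends to $\overline{D(M)}$ by nonexpansiveness.
\end{proof}

In all three examples, $\|B\|=1$ and the schedule is $\lambda$-regular with $\lambda>k$.

\subsection{A finite-dimensional example}
Consider $\ddot q+\omega^2q=u$ with $\omega>0$, state $x=(\omega q,\dot q)$, output $y=\dot q$ and $F=[-1,1]$. By Lemma~\ref{lem:lasalle} and Theorem~\ref{thm:main}, every sampled solution tends to zero almost surely. This holds for every $\omega$, however many oscillations occur between consecutive samples.

With periodic sampling of period $h$, the unsaturated one-step map on $(q,\dot q)$ has the determinant
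\begin{equation}\label{eq:det}
\det\begin{bmatrix}\cos\omega h&\frac{\sin\omega h}{\omega}-k\frac{1-\cos\omega h}{\omega^2}\\[3pt]-\omega\sin\omega h&\cos\omega h-k\frac{\sin\omega h}{\omega}\end{bmatrix}
=1-k\,\frac{\sin\omega h}{\omega}.
\end{equation}
So the origin is unstable whenever $\sin\omega h<0$.

\subsection{Heat equation}
As in \cite{PGS}, let $M=-\Delta$ with Neumann conditions on $\Omega=(0,1)^2$. Let $B$ be extension by zero from a set $\Omega_c$ of positive measure, and let the equilibrium input lie strictly between the pointwise bounds. A free solution with constant norm is spatially constant, so it is zero if it vanishes on $\Omega_c$. Hence Lemma~\ref{lem:lasalle} and Theorem~\ref{thm:main} apply.

With a single clock, almost sure convergence holds here for all $x_0\in L^2(\Omega)$. Indeed, parabolic smoothing gives $x(t_1)\in D(M)$, and the theorem applies from time $t_1$ on, conditionally on $t_1$.

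\subsection{Wave equation}
Let $\Omega\subset\R^d$ be bounded, open and connected, and let $\Omega_c\subset\Omega$ be open and nonempty. Consider
\begin{equation}\label{eq:wave}
w_{tt}=\Delta w+\one_{\Omega_c}P_{[-1,1]}\big(-k\,w_t(t_n,\cdot)\big)\quad\text{for }t_n\le t<t_{n+1},\qquad w|_{\partial\Omega}=0,
\end{equation}
in the energy space $X=H^1_0(\Omega)\times L^2(\Omega)$. The operator $M(w,v)=(-v,-\Delta w)$ is skew-adjoint with compact resolvent.

Free solutions are almost periodic. If the velocity of such a solution vanishes on $(0,\infty)\times\Omega_c$, then each of its frequency components is a Dirichlet eigenfunction, or zero, and vanishes on $\Omega_c$. By analyticity, all components are zero. Thus Lemma~\ref{lem:lasalle} applies, without any geometric control condition.

Consequently, if $w(0),w_t(0)\in H^1_0(\Omega)$ and $\Delta w(0)\in L^2(\Omega)$, the energy of \eqref{eq:wave} tends to zero almost surely and in expectation. The same is true if $\Omega_c$ is divided into finitely many patches with independent $\lambda$-regular clocks. For the wave example of \cite{PGS}, where $k=1$, every Poisson rate above one sample per unit time suffices.

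For comparison, take $\Omega=\Omega_c=(0,\pi)^2$ and sample periodically with any period $h>0$. The gaps between consecutive eigenfrequencies $\sqrt{i^2+j^2}$ tend to zero, so some eigenfrequency $\omega$ satisfies $\sin\omega h<0$. Its eigenfunction is bounded, so small motions in this mode do not saturate the input. By \eqref{eq:det}, there are arbitrarily small smooth initial data whose solutions grow until the input saturates. The origin is therefore unstable for every sampling period.

\end{document}
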